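# Restart-Based Recovery: A Lower Bound and a Nearly Matching Feasibility Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** A full restart erases the progress of every unfinished job. Abdi, Mancuso, Tabish and Caccamo call a periodic task set *RBR-feasible* if some uniprocessor schedule meets all deadlines when no restart occurs, and all critical deadlines when one restart occurs at an arbitrary time. They give sufficient conditions for four fixed-priority disciplines. We determine how closely a test can approach RBR-feasibility itself, and at what cost.

For strictly periodic tasks with known phases, constrained deadlines and a single restart, we give a test that either proves infeasibility or finds a schedule for a processor of speed 1+ε. Its running time is $2^{O(\varepsilon^{-1}\log^4(1/\varepsilon))}$ times a polynomial in the input length and the number of jobs per hyper-period. Under the Exponential Time Hypothesis, the first factor cannot be reduced to $2^{o(\varepsilon^{-1}/\log(1/\varepsilon))}$. This holds even if all tasks are critical and share one period, execution times are bounded integers, and restarting takes no time. In contrast, each of the four disciplines can require speed arbitrarily close to 1/ln 2.

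## I. Introduction

Restart-based recovery (RBR) lets a safety-critical system rely on an unverified operating system. When a fault is detected, the platform reboots and the interrupted critical jobs start again. Abdi et al. [1] analyze this mechanism under fully preemptive scheduling, non-preemptive scheduling, non-preemptive endings and preemption thresholds. Their definition of feasibility allows any schedule, whereas their tests are only sufficient and cover these four disciplines. This leaves open how much capacity a better design could recover, and how hard that design is to find.

The difficulty is that preemption puts work at risk. A scheduler must decide which jobs to finish before an urgent job starts, and every possible restart instant leaves a different recovery problem. Our starting point is that all these recovery problems can be solved by one schedule, so the design problem amounts to choosing one intermediate deadline for each critical job.

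For periodic tasks and a single restart, we make the following contributions:

- We characterize RBR-feasibility exactly by two schedule tables (Theorem 1).
- We prove that exact analysis is strongly NP-hard, and that under the Exponential Time Hypothesis (ETH) accuracy ε requires time exponential in nearly 1/ε (Theorem 2).
- We give a test whose exponent matches this bound up to logarithmic factors, and whose time is otherwise polynomial in the input length and the number of jobs per hyper-period (Theorem 3). It allows non-critical tasks, arbitrary phases and any restart time.
- We show that no tuning of the four disciplines offers such a guarantee (Theorem 4).

## II. Background on Demand and Hardness

The *window* of a job runs from its release to its deadline. The *load* of a closed interval $I$ is the total size of the jobs whose windows lie in $I$. We use two known results.

**Fact 1** (Horn [2]). Suppose that jobs are released from time 0 on, finitely many in any bounded interval. They can be scheduled preemptively at speed $s$ if and only if every interval $I$ has load at most $s|I|$. In that case earliest-deadline-first (EDF) schedules them.

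Call a CNF formula *sparse* if each clause has two or three literals and each literal occurs at most twice.

**Fact 2.** Satisfiability of sparse formulas with $n$ variables is NP-hard. Under ETH it cannot be decided in time $2^{o(n)}$.

Fact 2 follows from the sparsification lemma [3] by the usual replacement of each variable with a cycle of implications [4].

## III. System Model and Assumptions

### A. Periodic Tasks

As in [1], task $\tau_i$ has execution time $C_i$, period $T_i$, relative deadline $D_i\le T_i$ and phase $\phi_i\ge0$. These parameters are rational. Each task is critical or non-critical. A job $j$ has size $C_j$ and window $[r_j,d_j]$, and $C(A)$ is the total size of a set $A$ of jobs.

The hyper-period is $H$, and it contains $N=\sum_i H/T_i$ jobs. We write "poly" for a polynomial of fixed degree in $N$ and the input length.

### B. Fault and Recovery Model

- **A1.** All task parameters are known in advance. The scheduler may preempt or idle at no cost.
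- **A2.** At most one restart occurs, at a time unknown to the scheduler. Until then, execution is undisturbed.
- **A3.** A restart erases the progress of all unfinished jobs. The processor is then unavailable for $C_r$ time units, whatever its speed.

### C. RBR-Feasibility

**Definition.** A task set is *RBR-feasible at speed $s$* if some scheduler on a speed-$s$ processor meets every deadline in the run without a restart, and every critical deadline in each run with a restart.

**Definition.** A *$(1+\varepsilon)$-test* accepts every task set that is RBR-feasible at speed 1, and rejects every task set that is not RBR-feasible at speed $1+\varepsilon$.

## IV. Split Points and Task Re-execution

Give each critical job a *split point* $f_j\in(r_j,d_j-C_r)$. These points define two ordinary job sets:

- The *primary* set contains each critical job with window $[r_j,f_j]$, and each non-critical job with its own window.
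- The *backup* set contains each critical job with window $[f_j+C_r,d_j]$.

Let $\mathrm{ld}_1(I)$ and $\mathrm{ld}_2(I)$ be the loads of $I$ in these two sets.

**Theorem 1.** *A task set is RBR-feasible at speed $s$ if and only if there are split points with $\mathrm{ld}_k(I)\le s|I|$ for $k=1,2$ and every interval $I$.*

*Proof.* Given such points, Fact 1 provides schedules $S_1,S_2$ of the two sets, which we call *tables*. Follow $S_1$. After a restart at time $t$, follow $S_2$ from time $t+C_r$, skipping completed jobs. Every unfinished critical job has $f_j\ge t$, so its whole allocation in $S_2$ is still ahead.

Conversely, take a correct scheduler, and let $f_j$ be the completion time of $j$ in the run without a restart. That run schedules the primary set. A restart just before $f_j$ shows that $f_j+C_r+C_j/s\le d_j$.

Let $A\ne\emptyset$ be the jobs whose backup windows lie in $[a,b]$, and let $t=\min_{j\in A}f_j\ge a-C_r$. A restart at $t-\delta$ forces all of $A$ to execute from scratch within $[a-\delta,b]$. Letting $\delta\to0$ gives $C(A)\le s(b-a)$. ∎

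For $C_r=0$, the problem is thus a preemptive two-machine flow shop in which each critical job has two equal operations.

For instance, consider the running example of [1], with $(C_i,T_i)=(1,3),(2,8),(4,22)$ and $C_r=0$. Split every window at its midpoint. In either table, an interval of length $t$ has load at most $\sum_i C_i\lfloor t/T_i+1/2\rfloor$. Below 15, this function jumps at $t=1.5,4,4.5,7.5,10.5,11,12,13.5$ to the values $1,3,4,5,6,10,12,13$. From 15 on, it is at most $101t/132+3.5\le t$. The example is therefore RBR-feasible.

**Remark 1.** Three tables do not always suffice for two restarts. Take $C_r=0$ and jobs of sizes 4 and 2 with windows $[0,14]$ and $[5,11]$. Run them in $[0,4]$ and $[5,7]$. If the first restart hits the long job, rerun it in $[4,5]\cup[7,10]$. After any other restart, use EDF. This survives two restarts. With three chained tables, the short job must occupy $[5,7]$, $[7,9]$ and $[9,11]$. The three copies of the long job then end no earlier than 4, 10 and 15.

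## V. A Lower Bound for RBR-Feasibility Analysis

A speed increase of ε can hide any obstruction smaller than ε times the length of the schedule. A strong lower bound therefore needs hard instances with a short horizon. We encode $n$ Boolean variables in an integer horizon of length $O(n\log n)$.

### A. A Compact Packing Problem

**Definition.** An *interval packing* instance has bins $1,\dots,m$ and items with positive integer sizes at most $B$ and total size $mB$. Each item has a range of consecutive bins. A solution puts every item in its range and fills every bin to exactly $B$.

**Lemma 1.** *From a sparse formula with $n$ variables, one can construct in polynomial time an interval packing instance with $B=10^7$ and $m=O(n\log n)$ that is solvable exactly when the formula is satisfiable.*

*Proof.* **Orientation.** We start from the construction in [5]. Create a vertex of capacity 2 for each literal, and a vertex of capacity $k-1$ for each clause with $k$ literals. Join complementary literals by an edge of weight 2. Join each clause to its literals by edges of weight 1. All degrees are at most three.

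An orientation is *valid* if the weight entering each vertex is at most its capacity. Read a literal as false when its weight-2 edge enters it. A valid orientation directs some edge from each clause to a true literal. Conversely, a satisfying assignment gives a valid orientation if we direct each clause edge toward its literal exactly when that literal is true.

Subdividing an edge of weight $w$ with a vertex of capacity $w$ does not affect the existence of a valid orientation, since one of the two halves must point away from the new vertex. It also preserves total capacity minus total weight. This difference, $\Delta$, equals $2n$ minus the number of clauses, and is non-negative by sparsity.

**Layout.** Number the edges with strings of $\ell=O(\log n)$ bits. Place the original vertices on a line, followed by columns $0,\dots,\ell$. Each column has one new vertex per half-edge, that is, per incidence between an original vertex and an edge. Replace the edges by paths as follows.

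- Column 0 lists the half-edges in reverse order of their original vertices. *Layer 0* joins each to its original vertex. The edges at one original vertex get distinct labels from $\{0,1,2\}$.
- For $1\le i\le\ell$, column $i$ is obtained by reversing column $i-1$ and stably sorting it by bit $i$. *Layer $i$* joins the copies of each half-edge in these two columns, with that bit as label.
- By induction, half-edges that agree in bits $1,\dots,i$ are consecutive in column $i$. The two halves of each edge are therefore neighbors in column $\ell$. *Layer $\ell+1$* joins them, with label 0.

The result is a subdivision with $O(n\log n)$ vertices. Give each edge the color
$$\kappa=1+\text{label}+3\,(\text{layer}\bmod 2)\in\{1,\dots,6\}.$$
Edges with equal layer and label are strictly nested or disjoint. Distinct layers of equal parity occupy disjoint parts of the line. Hence each color class is a non-crossing matching.

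**Items.** Each vertex becomes a bin, in the order of the line. There are three kinds of items:

- An edge with ends $u<v$, color $\kappa$ and weight $w$ gives two items of color $\kappa$, with sizes $10^\kappa$ and $10^\kappa+w$ and range $[u,v]$.
- Bin $v$ gets a private item of size $B-\mathrm{cap}(v)-\sum_{e\ni v}10^{\kappa(e)}$.
- There are $\Delta$ unit items, allowed in every bin.

The sizes sum to $mB$. Given a valid orientation, put each edge's larger item at its head and its smaller item at its tail. The unit items fill the remaining room.

Conversely, take a solution. We claim that a bin holds one item of color $\kappa$ if it has an incident edge of that color, and none otherwise. Proceed from color 6 downward. Since $2+\sum_{1\le i<\kappa}10^i<10^\kappa$, the room left by the private item and the higher colors permits at most the claimed number. The claimed numbers sum to the number of items of color $\kappa$, so each is attained.

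Now treat the edges of one color from the outside in. An end of edge $e$ can receive an item of this color only from $e$ or from an edge enclosing $e$. The items of enclosing edges are already at their own ends. So the two items of $e$ occupy its two ends. Directing each edge toward its larger item gives a valid orientation. ∎

### B. From Packing to Restarts

Preemption would normally let an item straddle two bins. The possibility of a restart prevents this.

**Theorem 2.** *Consider task sets with phases and constrained deadlines in which all tasks are critical, all periods are equal, $C_r=0$, and execution times are integers at most $10^7$. Deciding RBR-feasibility of these sets is strongly NP-hard. Under ETH, no algorithm that takes ε as input is a $(1+\varepsilon)$-test for them with running time*
$$2^{o(\varepsilon^{-1}/\log(1/\varepsilon))}\cdot\mathrm{poly}.$$

*Proof.* Take the instance of Lemma 1 and let $H=(2m+1)B$. Create tasks of period $H$ with the following first jobs:

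- An item with range $[u,v]$ gives a job of the same size with window $[(2u-2)B,\,2vB]$.
- Bin $v$ gives a *guard* of size $B$ with window $[(2v-1)B,\,(2v+1)B]$.

All these windows lie in $[0,H]$, and the total size is $2mB=H-B$.

Suppose the packing is solvable. Run the items of bin $v$ consecutively in $[(2v-2)B,(2v-1)B]$, followed by guard $v$. Use this as the primary table, and the same schedule delayed by $B$ as the backup table. No job is longer than $B$, so each backup starts no earlier than its primary ends. Each backup also meets its deadline. By Theorem 1, the set is RBR-feasible at speed 1.

Suppose now that the set is RBR-feasible at a speed $s$ with $1\le s\le1+1/(3H)$. In the run without a restart, every job completes in $[r_j+C_j/s,\ d_j-C_j/s]$. Guard $v$ therefore completes at a time $t_v$ with $|t_v-2vB|\le1/3$.

Let $Y_v$ be the total size of the jobs completed by $t_v$, including this guard. Then
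$$Y_v\le st_v\le 2vB+2/3.$$
A restart just before $t_v$ leaves $(H-B)-Y_v+B$ units of work to be done by time $H$. Hence
$$H-Y_v\le s(H-t_v)\le H-t_v+1/3,$$
and so $Y_v\ge2vB-2/3$. As $Y_v$ is an integer, $Y_v=2vB$.

Set $t_0=0$ and put the items completed in $(t_{v-1},t_v)$ into bin $v$. Their total size is exactly $B$. An item with range $[u,v]$ completes at distance at least $1/s>1/3$ from both ends of its window. It thus completes between $t_{u-1}$ and $t_v$, and lands in its range.

Consequently, both exact analysis and a $(1+\varepsilon)$-test with $\varepsilon=1/(3H)$ decide the formula. All parameters, and $N$, are $O(n\log n)$. The first claim follows from Fact 2. A test with the stated running time would take time $2^{o(n)}$, which gives the second. ∎

## VI. Near-Optimal RBR-Feasibility Analysis

We group the jobs into cells and list a few candidate splits for each cell. We then select one candidate per cell by dynamic programming. In both steps, the number of bits spent on a cell is proportional to the work it contains relative to its length. This keeps the exponent nearly linear in 1/ε.

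### A. Normalization

By Theorem 1, we may subtract $C_r$ from all critical deadlines and assume $C_r=0$. Scale time and sizes so that $H=1$, and extend every task periodically into the past. All constructions below are invariant under integer shifts. When arguing about a bounded part of the time axis, we may therefore shift it to the right until it involves only actual jobs.

The test rejects unless all windows have positive length and
$$C(\{j:[r_j,d_j]\subseteq I\})\le|I|\quad\text{for every interval }I. \tag{1}$$
This condition is necessary by Theorem 1. Lengthening an interval by 1 adds at most the total utilization to its load. So it suffices to check that the utilization is at most 1 and that (1) holds for lengths up to 2, which takes poly time.

Let $\varepsilon=2^{-h}$ with $h\ge4$ an integer, and let $\eta=\varepsilon/h$. We will reach speed $1+182\varepsilon$ and then rescale ε.

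**Definition.** The *scale* of a critical job is the power of two $\lambda$ with $3\lambda\le d_j-r_j<6\lambda$. Its *center* is the smallest multiple $c$ of $\lambda$ in $[r_j+\lambda,d_j-\lambda]$. A *cell* $Q$ consists of all critical jobs with a given scale and center. Its *span* is $[c-5\lambda,c+5\lambda]$, and its *grid* consists of the multiples of $g=\varepsilon^2\lambda$ in the span.

The span contains all windows of the cell, so $C(Q)\le10\lambda$. The grid has at most $G=11/\varepsilon^2$ points. Any point lies in at most 11 spans of one scale.

### B. Candidate Split Points

Let $\mathrm{ld}_k(Q,I)$ be the contribution of $Q$ to $\mathrm{ld}_k(I)$. Let $S_k(Q,I)$ be the time that table $S_k$ gives to $Q$ within $I$. For $I=[a,b]$, write
$$I^+=[a',b']=[a-3\varepsilon|I|,\ b+3\varepsilon|I|].$$

**Lemma 2.** *Let $Q$ be a cell and $q=\eta\lambda$. One can list at most $G^{\lfloor C(Q)/q\rfloor}$ candidates, in polynomial time each. Every candidate assigns to each $j\in Q$ a grid point $f_j\in[r_j+\varepsilon\lambda,d_j-\varepsilon\lambda]$. For any split points $f^*$ with unit-speed tables $S_1,S_2$, some candidate satisfies, for $k=1,2$ and all $I$,*
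$$\mathrm{ld}_k(Q,I)\le S_k(Q,I^+)+\begin{cases}0&|I|<\lambda,\\ 5q&|I|\ge\lambda.\end{cases} \tag{2}$$

*Proof.* We construct the required candidate from at most $\lfloor C(Q)/q\rfloor$ grid points that depend on $f^*$ and $S_1$. The list is obtained by trying all values of these points.

Each job first gets a provisional point $x_j$, which is a grid point or $\pm\infty$. Then $f_j$ is the grid point of $[r_j+\varepsilon\lambda,d_j-\varepsilon\lambda]$ nearest to $x_j$. Intervals shorter than $\varepsilon\lambda$ receive no load from $Q$, so we may assume $g\le\varepsilon|I|$.

If $f_j<x_j$, then $f_j>d_j-2\varepsilon\lambda>c$. If $f_j>x_j$, then $f_j<r_j+2\varepsilon\lambda<c$. Together with $r_j+\lambda\le c\le d_j-\lambda$, this gives two properties:

- **(P1)** If $[r_j,f_j]\subseteq I$, then $x_j\le b$ or $d_j\le b'$. If also $|I|<\lambda$, then $x_j\le b$ and $x_j<c$.
- **(P2)** If $[f_j,d_j]\subseteq I$, then $x_j\ge a$ or $r_j-g\ge a'$. If also $|I|<\lambda$, then $x_j\ge a$ and $x_j>c$.

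**Heavy jobs.** For a job with $C_j>q$, let $x_j$ be $f_j^*$ rounded up to the grid. By (P1) and (P2), if its new primary or backup window lies in $I$, then the corresponding window under $f^*$ lies in $I^+$. These jobs thus contribute at most their own time in $S_k$ within $I^+$.

**Light jobs.** Let $W$ be the total size of the remaining jobs of $Q$, and let $p_k(t)$ be the work that $S_k$ gives them up to time $t$. For $1\le i\le\lfloor W/q\rfloor$, let $\theta_i$ be the first grid point with $p_1(\theta_i)\ge iq$. Including the heavy jobs, we have now used at most $\lfloor C(Q)/q\rfloor$ grid points.

Put $\theta_i=-\infty$ for $i\le0$ and $\theta_i=+\infty$ for $i>\lfloor W/q\rfloor$. For all integers $i$ and real $t$,
$$\theta_i\le t\ \Rightarrow\ iq\le p_1(t),\qquad \theta_i\ge t\ \Rightarrow\ iq>p_1(t-g). \tag{3}$$
Define $\rho_j=q\max\{i:\theta_i\le r_j\}$. By (3),
$$p_1(r_j-g)-q<\rho_j\le p_1(r_j). \tag{4}$$

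Schedule the light jobs on an auxiliary unit-speed processor with release times $\rho_j$. Whenever it is free, start a pending job with smallest $d_j$ and run it to completion. Break ties by task index. Let $F_j$ be the completion time of $j$, let $i_j=\lceil F_j/q\rceil$, and set
$$x_j=\operatorname{median}\{\theta_{i_j-3},\ c,\ \theta_{i_j+1}\}.$$

We claim that for all $t\le b$,
$$C(\{\text{light }j:\ d_j\le b,\ F_j>p_1(t)+2q\})\le p_2(b)-p_2(t). \tag{5}$$
Let $u=p_1(t)$, and let $A$ be the light jobs with $d_j\le b$. Let $y$ be the last instant of $[0,u+q]$ at which the auxiliary processor has completed every job of $A$ with $\rho_j<y$. Put $A'=\{j\in A:\rho_j\ge y\}$.

Throughout $(y,u+q)$, some released job of $A'$ is unfinished. The processor therefore works on $A'$, apart from an initial blocking of at most $q$. The jobs counted in (5) belong to $A'$ and start after $u+q$. Their total size is thus at most $C(A')-\max(0,u-y)$.

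On the other hand, $p_1(r_j)\ge y$ for $j\in A'$, so $S_1$ gives $A'$ at most $\max(0,u-y)$ work by time $t$. The jobs of $A'$ that it has not finished by then have total size at least $C(A')-\max(0,u-y)$. Table $S_2$ executes them entirely within $[t,b]$. This proves (5). Taking $t=b=d_j$ also gives
$$F_j\le p_1(d_j)+2q. \tag{6}$$

*Primary load.* Consider the light jobs with $[r_j,f_j]\subseteq I$. By (4), their auxiliary executions start after $p_1(a')-q$.

- If $|I|<\lambda$, then (P1) gives $\theta_{i_j+1}=x_j\le b$. By (3), $F_j\le p_1(b)-q$.
- Otherwise, (P1) gives $\theta_{i_j-3}\le b$ or $d_j\le b'$. By (3) or (6), $F_j\le p_1(b')+3q$.

The auxiliary executions are disjoint. Their total size is therefore at most $p_1(b')-p_1(a')$ in the first case, and at most $4q$ more in the second.

*Backup load.* Consider the light jobs with $[f_j,d_j]\subseteq I$.

- If $|I|<\lambda$, then (P2) gives $\theta_{i_j-3}=x_j\ge a$. By (3), $F_j>p_1(a')+2q$. By (5), the total size is at most $p_2(b)-p_2(a')$.
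- Otherwise, (P2) gives $\theta_{i_j+1}\ge a$ or $r_j-g\ge a'$. By (3) or (4), $F_j>p_1(a')-2q$. The jobs with $|F_j-p_1(a')|\le2q$ have total size at most $5q$, and (5) bounds the rest.

Adding the heavy jobs gives (2). ∎

For a given interval $I$, call a cell *small* if $\lambda\le\varepsilon|I|$. The next lemma shows that errors do not accumulate over the scales.

**Lemma 3.** *Changing the split points in small cells changes $\mathrm{ld}_k(I)$ by at most $24\varepsilon|I|$. If every cell uses a candidate satisfying (2) for the same pair of tables, then $\mathrm{ld}_k(I)\le(1+90\varepsilon)|I|$.*

*Proof.* A job's contribution can depend on its split point only if $[r_j,d_j]$ contains an endpoint of $I$. In small cells, such windows lie within two intervals of length $12\varepsilon|I|$. Now (1) gives the first claim.

Hence the small cells and the non-critical jobs contribute at most their time in $S_k$ within $I$, plus $24\varepsilon|I|$. Apply (2) to the other cells. The table times sum to at most $|I^+|=(1+6\varepsilon)|I|$.

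The term $5q$ is needed only at the $h$ scales in $(\varepsilon|I|,|I|]$. At each of them, at most $12|I|/\lambda$ spans meet $I$. These terms therefore total at most $60h\eta|I|=60\varepsilon|I|$. ∎

### C. Constraints on Sparse Interval Families

We next give the dynamic program in abstract form. Each variable $z$ has a finite domain, a weight $w_z=\log_2|\text{domain}|$ and a closed interval $V_z$ of positive length. Assume that for some $\Lambda\ge1$,
$$\sum_{z:\,V_z\subseteq J}w_z|V_z|\le\Lambda|J|\quad\text{for every interval }J. \tag{7}$$
This has two consequences.

**(a)** For any $x$ and $L$, the variables with $x\in V_z$ and $L\le|V_z|\le2L$ have total weight at most $4\Lambda$. To see this, apply (7) to $[x-2L,x+2L]$.

**(b)** The middle third of any interval $J$ contains a point $x$ such that the variables with $x\in V_z$ and $|V_z|\le|J|$ have total weight at most $9\Lambda$. Indeed, the relevant intervals all lie in one interval of length $3|J|$, so this weight has integral at most $3\Lambda|J|$ over the middle third. The weight is piecewise constant in $x$, so a sweep finds such a point.

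**Lemma 4.** *Consider a finite constraint system satisfying (7). Suppose that, in each constraint, the intervals of the variables share a point and their lengths differ by a factor of at most $R\ge2$. Suppose also that each constraint can be evaluated in polynomial time. Then a solution can be found, or shown not to exist, in time $2^{O(\Lambda\log R)}$ times a polynomial in the size of the system.*

*Proof.* Start with an interval containing every $V_z$ in its interior. Cut it recursively at points given by (b), obtaining a binary tree of closed intervals. The *bag* of node $J$ contains $z$ if $|V_z|\le3R|J|$ and $V_z$ contains an endpoint or the cut point of $J$.

*Bags are light.* Each of these three points is an endpoint of the root, or the cut point of $J$ or an ancestor. By (b), the intervals through it of length at most $|J|$ have weight at most $9\Lambda$. By (a), the longer ones in the bag have weight $O(\Lambda\log R)$.

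*Each constraint fits in a bag.* Let $p$ be its common point and $L$ its shortest length. Descend through nodes containing $p$ until the first one with $|J|\le L$. Then $|J|>L/3$. Each interval of the constraint meets $J$ and is too long for its interior, so it contains an endpoint of $J$. Its length is at most $RL<3R|J|$.

*The bags containing $z$ are connected.* Let $J_z$ be the last node whose interior contains $V_z$. Its cut point lies in $V_z$. Any other node whose bag contains $z$ is a descendant of $J_z$. The parent of that node either is $J_z$ or has an endpoint in $V_z$. The parent is also longer, so its bag contains $z$.

Keep only the paths from the root to the nodes chosen for the constraints. Lengths shrink by a factor of at most 2/3 per step, so the remaining tree has polynomial size. It is a tree decomposition with $2^{O(\Lambda\log R)}$ assignments per bag. Working upward, retain each bag assignment that satisfies the constraints placed there and agrees with a retained assignment of each child. ∎

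### D. The Feasibility Test

**Theorem 3.** *Under A1–A3, for $0<\varepsilon\le1/2$, there is a deterministic $(1+\varepsilon)$-test for periodic tasks with constrained deadlines that runs in time*
$$2^{O(\varepsilon^{-1}\log^4(1/\varepsilon))}\cdot\mathrm{poly}.$$
*When it accepts, it outputs a periodic choice of split points that is valid at speed $1+\varepsilon$.*

*Proof.* **Variables.** For a cell $Q$ of scale $\lambda$, let $z(Q,\lambda)$ be its candidate. For $\mu=2\lambda,4\lambda,\dots$, let $z(Q,\mu)$ be the function
$$\Phi_Q(t)=C(\{j\in Q:f_j\le t\}),$$
rounded down to multiples of $\eta\mu$. Its domain consists of the functions that candidates produce.

Such a function is determined by the grid positions of its $\lfloor C(Q)/(\eta\mu)\rfloor$ steps. So for every $\mu\ge\lambda$, the variable $z(Q,\mu)$ has at most $G^{\lfloor C(Q)/(\eta\mu)\rfloor}$ values. Variables with $\eta\mu>C(Q)$ are treated as constants, which leaves $O(h)$ variables per cell. The value of $z(Q,\mu)$ determines that of $z(Q,2\mu)$, and we impose this as a *consistency constraint*.

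Give $z(Q,\mu)$ the interval $[c-15\mu,c+15\mu]$, which contains the span of $Q$. Its weight times its length is $O(hC(Q)/\eta)$. By (1), condition (7) holds with
$$\Lambda=O(h^2/\eta)=O(h^3/\varepsilon).$$

**Load constraints.** All windows have length at most 1, so (1) gives $\mathrm{ld}_k(I)\le|I|+2$ for any split points. We therefore need only check intervals $I=[a,b]$ with $|I|<1/\varepsilon$ whose endpoints are releases, deadlines or grid points. Per unit of time, their number is polynomial in $N/\varepsilon$.

For each such $I$ and each $k$, we estimate $\mathrm{ld}_k(I)$. Non-critical jobs are counted exactly. Each cell is treated by the first applicable rule below.

1. If the cell is small, use its contribution with all $f_j=c$. By Lemma 3, the total error is at most $24\varepsilon|I|$.
2. If $\lambda>|I|/\varepsilon$, every candidate contributes zero.
3. If its span contains neither $a$ nor $b$, the contribution is a constant, either $0$ or $C(Q)$.
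4. If $\lambda\ge|I|/10$, compute the contribution exactly from $z(Q,\lambda)$.
5. Otherwise the span contains just one endpoint of $I$. The contribution is a constant, or $\Phi_Q(b)$, or $C(Q)-\Phi_Q(a^-)$. Estimate it from $z(Q,\mu)$, where $\mu\le|I|<2\mu$.

Rule 5 applies to at most $22h$ cells, each with error at most $\eta|I|$. The whole estimate is thus within $46\varepsilon|I|$ of the true load. We require it to be at most $(1+136\varepsilon)|I|$.

Every solution of all the constraints has loads at most $(1+182\varepsilon)|I|$. Conversely, if the task set is RBR-feasible at speed 1, then Theorem 1 and Lemmas 2 and 3 show that every finite set of constraints has a solution.

The intervals of all variables in a load constraint contain $a$. Indeed, $|c-a|\le5\lambda+|I|$, which is at most $15\lambda$ in rule 4 and at most $3\mu$ in rule 5. Their lengths differ by a factor of at most $R=10/\varepsilon$. Call $a$ the *anchor* of this constraint. A consistency constraint is anchored at $c$. Lemma 4 now applies to every finite subsystem, with exponent $O(h\Lambda)$.

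**Periodicity.** Variable intervals have length $O(1/\eta)$. By (b) for $J=[0,1]$, and by (a), there is a point $x$ such that the variables whose intervals contain $x$ have weight $O(h\Lambda)$. Let $K=2^{O(h\Lambda)}$ be their number of joint values.

Apply Lemma 4 to the constraints anchored in $[x,x+K]$, on all variables whose intervals meet that range. Reject if there is no solution. Otherwise, there are integers $0\le u<v\le K$ such that the variables through $x+u$ and those through $x+v$ have the same values, up to translation.

Repeat the solution on the block $[x+u,x+v]$ with period $v-u$, assigning in each block all variables whose intervals meet it. An interval meeting two consecutive blocks contains their common endpoint, where the assignments agree. The resulting assignment is therefore well defined. Every constraint holds, because its variables all belong to the block containing its anchor.

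Theorem 1 turns these split points into a scheduler for speed $1+182\varepsilon$. The running time is $2^{O(h^4/\varepsilon)}\cdot\mathrm{poly}$. Rescaling ε by a constant completes the proof. ∎

## VII. Comparison with Fixed-Priority Schemes

The guarantee of Theorem 3 cannot be obtained by sharpening the response-time analyses of [1] or by optimizing their parameters. We show this with a subdivided form of the classical example of Liu and Layland [6]. The loss it exhibits comes from fixed priorities.

**Theorem 4.** *For every $s<1/\ln2$, there is a set of critical tasks with $D_i=T_i$, zero phases and $C_r=0$ that is RBR-feasible at speed 1, but misses a deadline at speed $s$ under each discipline of [1]. This holds for all choices of distinct priorities, non-preemptive endings and thresholds.*

*Proof.* For a large integer $p$, put
$$\gamma=\frac{p}{p+1}\Big(\sum_{T=p}^{2p-1}\frac1T\Big)^{-1}.$$
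For each period $T\in\{p,\dots,2p-1\}$, take $p$ tasks of size $\gamma/p$.

Divide each period into $p+1$ equal parts. Spread the primary execution of the $i$-th task evenly over part $i$, and its backup over part $i+1$. In each table, the total rate is at most $\sum_T\gamma(p+1)/(pT)=1$. Theorem 1 gives RBR-feasibility.

Under all four disciplines, the lowest-priority task starts only when no other job is pending. Suppose its first job starts at a time $t$ before its deadline, and let $t'=\max(t,p)$. All other first jobs are complete by $t$. So are the second jobs for every period below $t$, and there are at least $t'-p$ such periods.

Hence $st'\ge\gamma t'-\gamma/p$, and so $s\ge\gamma(1-1/p^2)$. The right side tends to $1/\ln 2$. ∎

## VIII. Related Work

The recovery model and the notion of RBR-feasibility come from [1]. Pandya and Malek [7] proved a utilization bound of 1/2 for rate-monotonic scheduling when one fault causes all unfinished jobs to re-execute. Haque, Aydin and Zhu [8] analyze the same recovery action under fault bursts. They also prove that feasibility under a burst is NP-hard, even when its position is known. In Theorem 2 the fault is instantaneous, and its unknown position is what forces the packing. Liberato, Melhem and Mossé [9] test EDF under faults that each affect one job. To our knowledge, no published test for RBR-feasibility has a speed guarantee approaching 1, and none comes with a lower bound on the cost of accuracy.

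Switching between precomputed tables is familiar from mixed-criticality scheduling [10]. Theorem 1 shows that two tables lose nothing for one restart. For the associated flow shop, Cho and Sahni [11] proved strong NP-hardness when the two operations of a job may differ in length. Hall [12] gave an approximation scheme for two-machine makespan with release dates. Its error is proportional to the makespan, so it does not protect short deadline windows.

Lemma 1 combines several earlier ideas. The orientation problem is due to Ebenlendr, Krčál and Sgall [5]. Maack and Jansen [13] proved hardness of scheduling with interval restrictions and bounded sizes, using paired jobs, digit encodings and nested ranges. Their reduction has quadratically many machines. We obtain $O(n\log n)$ bins from a book embedding with logarithmically many subdivisions per edge, an idea due to Enomoto and Miyauchi [14]. Separating bins by tightly constrained jobs is a classical device in non-preemptive sequencing [15]. Chen, Jansen and Zhang [16] proved ETH lower bounds of a similar form for parallel-machine approximation schemes.

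Condition (7) is a weighted Carleson packing condition, and the last step of Lemma 4 is standard dynamic programming on a tree decomposition. Finally, $N$ in Theorem 3 cannot be replaced by the number of tasks. Bonifaci et al. [17] show that, unless P = NP, periodic tasks with phases have no polynomial-time constant-speed feasibility test, even without faults.

## IX. Conclusion

For periodic tasks and one restart, RBR-feasibility can be approached to within any speed factor $1+\varepsilon$. Under ETH, and allowing a polynomial in the input length and the number of jobs per hyper-period, the best possible dependence on ε is $2^{(1/\varepsilon)^{1\pm o(1)}}$. The constants in our test are large, and we make no claim about its practical speed. The results do not cover sporadic releases or repeated restarts. Remark 1 shows that the latter would need a different characterization.
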